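# One Extra Dirac-type Source for Finite-Memory and Rest-to-Rest Acoustic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wave in $\mathbb R^3$ generated by ideal point sources in a bounded $C^{1,1}$ domain $\Omega$, and prescribe its components along $n$ Dirichlet eigenfunctions of $\Omega$. Mukherjee and Sini showed that $n$ generically placed sources track such components exactly on each fixed time interval. We ask whether the sources can be switched off once the target has ended.

With $n$ sources this fails for some smooth pulse, at every placement. With $n+1$ sources, at almost every placement, a causal filter with finite memory tracks every $H^2$ target starting from rest, at a cost independent of the horizon. Suppose in addition that $\partial\Omega$ is smooth and that no nontrivial combination of the normal derivatives of the modes vanishes on a set of positive area. Then, at almost every placement $y_1,\dots,y_{n+1}$, all smooth pulses supported in $[0,T]$ can be tracked while leaving the whole field in $\Omega$ at rest after time $T$ if and only if
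$$T\ \ge\ \sum_{\alpha=1}^{n+1}\max_{x\in\overline\Omega}|x-y_\alpha|,$$
the sound speed being one.

For modes in one eigenspace of a ball, we determine which nondegenerate off-center placements of $n$ sources have bounded cost. For an excited radial mode, no position of a single source has bounded cost.

## 1. Introduction

### 1.1 Tracking of Acoustic Modes beyond a Fixed Horizon

The purpose of this paper is to determine how many point sources, and how much time, are needed to impose a prescribed motion on finitely many acoustic modes and then stop. We use the ideal model of Mukherjee and Sini [13]. The wave propagates in the whole space, and $\Omega$ only supplies the eigenfunctions against which it is tested. In [13] the sources stand for clusters of resonant bubbles.

A distinctive feature of that model is that the boundary trace of the wave enters the modal equations as a delayed term. It is removed in [13] by a Neumann series whose length grows with the horizon $T$. Each correction emits a wave which reaches the boundary and requires a further correction. The construction therefore does not tell us whether the sources ever stop, or whether they stay bounded. Long horizons are relevant here, because the resonant oscillation of a bubble of size $\varepsilon$ lives for a time of order $\varepsilon^{-1}$; see [10].

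We show that the corrections cannot always be terminated with as many sources as modes, and that one more source almost always terminates them. All our results concern ideal sources. Their realization by bubbles is not studied.

### 1.2 Point Sources, Inverse Filters and Bézout Identities

The optimal control problem in [14] is posed on horizons shorter than the travel time to $\partial\Omega$. Ammari and Sini [2, 3] characterize the terminal states generated by point sources in three dimensions and in one dimension. They prescribe the whole field at one instant, whereas we prescribe a modal trajectory at all times. For tracking in finite-dimensional systems, see [17].

The closest precedent for the count $n+1$ is the inverse-filtering theorem of Miyoshi and Kaneda [12]. It concerns discrete-time channels, whose transfer functions are polynomials, and assumes that they are coprime. Generic filter lengths in the discrete setting are studied in [15].

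In continuous time, the absence of common zeros is not sufficient. One needs the quantitative condition of Hörmander [8], called strong coprimeness. Its use in deconvolution is classical [4, 6], and Bézout identities are also an established tool for controllability of delay systems [7, 16]. We take this tool from those works. Our contribution is to verify the condition for arbitrary domains and modes, where the transfer functions and their zeros are not explicit, and then to find the minimal time.

### 1.3 Framework: From Transmission Zeros to the Minimal Time

***Step 1. Separation of zeros.*** As a function of the source position, the transfer function solves an elliptic equation whose right-hand side does not depend on the frequency. Hence it cannot be very small on a large set of positions. This gives strong coprimeness for almost every placement of $n+1$ sources.

***Step 2. Termination of the Neumann series.*** We keep a fixed number of terms of a Neumann series and cancel the remainder with the Bézout identity. The remainder is smoothing, so no additional derivatives of the target are needed.

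***Step 3. Division from the last wavefront.*** The response to a source ends when its front passes the farthest point of $\Omega$. The form of the response at that instant allows us to invert it backward in time and shorten the signals. A dimension count in the spirit of Landau [9] shows that the resulting time is optimal.

## 2. Mathematical Formulation and Main Results

### 2.1 Geometric Setting and the Source-to-Mode Map

The sound speed is one. Let $\Omega\subset\mathbb R^3$ be a bounded connected $C^{1,1}$ domain with diameter $d_\Omega$. Let $\psi_1,\dots,\psi_n$ be any real orthonormal Dirichlet eigenfunctions, with eigenvalues $\lambda_k$. Put $\Lambda=\operatorname{diag}(\lambda_k)$ and $\Psi=(\psi_1,\dots,\psi_n)^\top$, extended by zero outside $\Omega$. The product $a\cdot b$ is bilinear.

A *placement* is a tuple $\mathbf y\in\Omega^N$ of distinct points. We write
$$d(y)=\max_{x\in\overline\Omega}|x-y|,\qquad d_\alpha=d(y_\alpha),\qquad C_{\mathbf y}=(\psi_k(y_\alpha))_{k,\alpha}.$$
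A *source* is a function $\mathbf q\in L^2_{\rm loc}(\mathbb R;\mathbb C^N)$ vanishing for $t<0$. It generates the pressure
$$p[\mathbf q](x,t)=\sum_{\alpha=1}^N\frac{q_\alpha(t-|x-y_\alpha|)}{4\pi|x-y_\alpha|}.$$
In polar coordinates, the modal vector $\mathbf p(t)=\int_\Omega p[\mathbf q]\,\Psi\,dx$ becomes
$$\mathbf p=G*\mathbf q,\qquad G=(g_{y_1},\dots,g_{y_N}),\qquad g_y(t)=\mathbf 1_{t\ge0}\,\frac t{4\pi}\int_{\mathbb S^2}\Psi(y+t\theta)\,d\theta. \tag{2.1}$$
The function $g_y$ is continuous and supported in $[0,d(y)]$. Since $G$ is real, real targets can be treated by taking real parts.

A hat denotes the Laplace transform. The transfer function
$$U(s,y)=\widehat{g_y}(s)=\int_\Omega\frac{e^{-s|x-y|}}{4\pi|x-y|}\Psi(x)\,dx$$
is entire in $s$ and satisfies
$$(s^2-\Delta_y)U=\Psi. \tag{2.2}$$
Green's formula gives the delayed modal equation of [13],
$$\ddot{\mathbf p}+\Lambda\mathbf p=C_{\mathbf y}\mathbf q-\int_{\partial\Omega}p[\mathbf q]\,\partial_\nu\Psi\,dS. \tag{2.3}$$

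### 2.2 Boundary Traces of the Tracked Modes

The next assumption is used only to attain the minimal time.

**Assumption 1 (Nonvanishing traces).** *The boundary is $C^\infty$, and for every $a\in\mathbb R^n\setminus\{0\}$ the zero set of $a\cdot\partial_\nu\Psi$ has surface measure zero.*

*Realizability of Assumption 1.* It holds in the following two cases.

(a) The boundary is $C^\infty$ and all $\lambda_k$ equal one number $\lambda$. By [1], a harmonic function in a smooth domain is zero if it vanishes on an open boundary piece and its normal derivative vanishes on a subset of that piece of positive measure. Apply this locally to $e^{\sqrt\lambda x_4}\,a\cdot\Psi(x)$ in $\Omega\times\mathbb R$.

(b) The boundary is connected and real analytic, and the traces $\partial_\nu\psi_k$ are linearly independent. Then $a\cdot\partial_\nu\Psi$ is a nonzero analytic function on $\partial\Omega$.

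### 2.3 Tracking Objectives and Main Results

**Definition 1 (Targets and cost).** A *target* is a function $\mathbf f\in H^2_{\rm loc}(\mathbb R;\mathbb C^n)$ vanishing for $t<0$. A *pulse* is a smooth target with compact support. A source *tracks* $\mathbf f$ on an interval if $G*\mathbf q=\mathbf f$ there. The cost is
$$\kappa(T)=\sup_{\|\mathbf f\|_{H^2(0,T)}\le1}\ \inf\bigl\{\|\mathbf q\|_{L^2(0,T)}:\ \mathbf q\text{ tracks }\mathbf f\text{ on }[0,T]\bigr\}\in[0,\infty].$$

**Definition 2 (Rest-to-rest tracking).** A placement allows *rest-to-rest tracking in time $T>0$* if every pulse supported in $[0,T]$ is tracked on $[0,T]$ by a source with $p[\mathbf q]=0$ in $\Omega\times(T,\infty)$.

The last condition concerns the full pressure, including all untracked modes.

**Theorem 2.1 (Finite-memory tracking).**

(i) *For almost every $\mathbf y\in\Omega^{n+1}$ there are $\tau<\infty$, a matrix $L$, and matrix kernels $\mu_0,\mu_2\in L^1(0,\tau)$ such that, for every target $\mathbf f$, the source*
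$$\mathbf q=L\ddot{\mathbf f}+\mu_2*\ddot{\mathbf f}+\mu_0*\mathbf f \tag{2.4}$$
*tracks $\mathbf f$ on $[0,\infty)$. In particular, $\sup_T\kappa(T)<\infty$. If $\mathbf f$ vanishes after time $T$, then $\mathbf q$ vanishes after time $T+\tau$.*

(ii) *For every placement with $N\le n$, there is a pulse which no compactly supported source tracks on $[0,\infty)$.*

**Theorem 2.2 (Minimal rest-to-rest time).**

(i) *If a placement of any number $N$ of sources allows rest-to-rest tracking in time $T$, then the traces $\partial_\nu\psi_1,\dots,\partial_\nu\psi_n$ are linearly independent and*
$$\sum_{\alpha=1}^N(T-d_\alpha)_+\ge nT. \tag{2.5}$$

(ii) *Under Assumption 1, almost every $\mathbf y\in\Omega^{n+1}$ allows rest-to-rest tracking in time $T$ if and only if*
$$T\ge T_*:=d_1+\dots+d_{n+1}.$$
*For $T>T_*$ the sources can be taken smooth.*

For a connected analytic boundary this gives a dichotomy. If the traces are dependent, no number of sources and no time suffice. If they are independent, almost every placement of $n+1$ sources suffices, with minimal time $T_*$.

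For example, the first nine modes of the unit ball have as traces independent spherical harmonics of degrees $0,1,2$. The tenth mode is radial, like the first. Thus rest-to-rest tracking of the first $n$ modes is possible exactly when $n\le9$, and then $T_*=n+1+\sum_\alpha|y_\alpha|$.

Our last result shows that the extra source may be needed even to keep the cost bounded. Fix $\ell\ge0$, and let $\omega_1<\omega_2<\cdots$ be the positive zeros of the spherical Bessel function $j_\ell$. Set
$$\phi_0(r)=\frac{r^\ell}{2\ell+1},\qquad \phi_m(r)=\frac{j_\ell(\omega_mr)}{\omega_mj_\ell'(\omega_m)}\quad(m\ge1).$$
For $m\ge1$ these are the Dirichlet radial profiles, normalized by $\phi_m'(1)=1$.

**Theorem 2.3 (As many sources as modes in the ball).** *Let $\Omega$ be the unit ball and $N=n$. Suppose that $\psi_k=\phi_{m_0}(|x|)Y_k(x/|x|)$, where $m_0\ge1$ and the $Y_k$ are spherical harmonics of degree $\ell$. In* (i) *and* (ii)*, assume $\det C_{\mathbf y}\ne0$ and $r_\alpha=|y_\alpha|>0$ for all $\alpha$, and put $\rho_m=\phi_m/\phi_{m_0}$.*

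(i) *The cost $\kappa$ is bounded if and only if $\rho_m(r_\alpha)<1$ for all $\alpha$ and all $m\ge0$ with $m\ne m_0$.*

(ii) *If $\rho_m(r_\alpha)>1$ and $\rho_0(r_\alpha)\ne1$ for some $m,\alpha$, then $\kappa(T)\ge ce^{cT}$ for some $c>0$ and all large $T$.*

(iii) *Let $\ell=0$, so that $n=1$. The ground state has bounded cost from every $y\ne0$. Every excited radial mode has unbounded cost from every $y\in\Omega$, and at least exponential cost from every $y\neq0$.*

**Remark 2.4.** The inverse in [13] acts on the residual $\ddot{\mathbf f}+\Lambda\mathbf f$. No bound by this residual alone can be uniform in $T$: a bounded resonant residual makes $\mathbf f$ grow linearly, while $G\in L^1$. This is why we use the $H^2$ norm. The memory $\tau$ and the cost bound in Theorem 2.1 depend on the placement and are not explicit. For $N\ge n+2$ we do not claim that (2.5) is sufficient.

### Organisation of the paper

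Section 3 proves strong coprimeness. Section 4 studies the last wavefront and proves (2.5). Section 5 relates zeros to the cost and counts them in the ball. Section 6 constructs the sources and completes the proofs.

## 3. Strong Coprimeness of the Transfer Matrix

Put
$$w(s)=(2+|s|)\max\{1,e^{-\Re s}\}.$$
The values of $w$ at points at distance at most one are uniformly comparable. Let $\mathcal A$ be the algebra of entire functions bounded by $Cw^A$ for some $C,A$. By the Paley–Wiener–Schwartz theorem, $\mathcal A$ consists of the Laplace transforms of distributions with compact support in $[0,\infty)$. The positive constants $c,C,A$ below may change from line to line, but never depend on $s$.

We use two published results.

* *Hörmander's theorem* [8, Theorem 1], for the subharmonic weight $\log w$. If $F_1,\dots,F_N\in\mathcal A$ and $\sum|F_\alpha|\ge cw^{-A}$ on $\mathbb C$, then $\sum b_\alpha F_\alpha=1$ for some $b_\alpha\in\mathcal A$.
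* *The Remez inequality of Brudnyi and Ganzburg* [5]. If $P$ is a polynomial of degree at most $M$, and $E$ is a subset of positive measure of a cube $Q\subset\mathbb R^3$, then $\sup_Q|P|\le C_M(|Q|/|E|)^M\sup_E|P|$.

### 3.1 Negative Moments in the Source Position

**Lemma 3.1.** *Let $Q\subset\Omega$ be a closed cube. For all sufficiently small $\eta>0$,*
$$\int_Q|a\cdot U(s,y)|^{-\eta}\,dy\le Cw(s)^A|a|^{-\eta}\qquad(s\in\mathbb C,\ a\in\mathbb C^n\setminus\{0\}).$$

*Proof.* Take $|a|=1$, and write $u=a\cdot U(s,\cdot)$ and $w=w(s)$.

*Step 1: Bounds for derivatives.* The function $a\cdot\Psi$ is analytic and not identically zero in the connected set $\Omega$. It therefore has no zero of infinite order. By compactness of $Q\times\{|a|=1\}$, there is $M\ge2$ such that $\sum_{|\beta|\le M-2}|\partial^\beta(a\cdot\Psi)|\ge c$ on $Q$, uniformly in $a$. Differentiating (2.2) gives
$$\sum_{|\beta|\le M}|\partial^\beta u|\ge cw^{-2}\quad\text{on }Q. \tag{3.1}$$

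For an upper bound, split $\Psi=\chi\Psi+(1-\chi)\Psi$, where $\chi\in C_c^\infty(\Omega)$ equals one near $Q$. In the first convolution, place the derivatives on $\chi\Psi$. In the second, place them on the kernel, which is smooth there. Since $|e^{-s|x-y|}|\le w^{d_\Omega}$, we get
$$\|u\|_{C^{M+1}(Q)}\le Cw^{A_0},\qquad A_0=M+1+d_\Omega. \tag{3.2}$$

*Step 2: Sublevel sets.* Divide $Q$ into equal cubes of side $h\le1$. On one such cube $Q'$, let $P$ be the Taylor polynomial of $u$ of degree $M$ at the center. By (3.1), (3.2) and equivalence of norms on polynomials,
$$\sup_{Q'}|P|\ge cw^{-2}h^M,\qquad \sup_{Q'}|u-P|\le Cw^{A_0}h^{M+1}.$$
On $E=\{y\in Q':|u|\le h^{M+1}\}$ we thus have $|P|\le Cw^{A_0+2}h\sup_{Q'}|P|$. The Remez inequality yields $|E|\le C|Q'|(w^{A_0+2}h)^{1/M}$.

Sum over the cubes. For small $\epsilon$, choose $h$ with $\epsilon\le h^{M+1}\le C\epsilon$. Then
$$|\{y\in Q:|u|\le\epsilon\}|\le Cw^{A_0+2}\epsilon^{1/(M(M+1))}.$$
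After increasing $C$, this holds for all $0<\epsilon\le1$. Integration of the distribution function proves the lemma for $\eta<1/(M(M+1))$. ∎

### 3.2 Separation of the Zeros

For $1\le k\le n$, let $S_k(s)$ be the upper left $k\times k$ block of $\widehat G(s)$. Put $D_k=\det S_k$ and $D_0=1$, and let $Z_k$ be the zero set of $D_k$.

**Lemma 3.2.** *For almost every $(y_1,\dots,y_k)$, the function $D_k$ is not identically zero and*
$$|D_k(s)|\ge c\,w(s)^{-A}\min\{1,\operatorname{dist}(s,Z_k)\}^A. \tag{3.3}$$

*Proof.* Expansion in the last column gives $D_k=a\cdot U(s,y_k)$, where $a$ is independent of $y_k$ and $|a|\ge|D_{k-1}|$. Let $Q_1,\dots,Q_k\subset\Omega$ be closed cubes. Applying Lemma 3.1 successively in $y_k,\dots,y_1$, with a common $\eta$, gives
$$\int_{Q_1\times\dots\times Q_k}|D_k(s)|^{-\eta}\,dy_1\cdots dy_k\le Cw(s)^A.$$
The function $w^{-3}$ is integrable for area measure $d^2s$. By Tonelli's theorem,
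$$\int_{\mathbb C}|D_k(s)|^{-\eta}w(s)^{-A-3}\,d^2s<\infty$$
at almost every point of this product of cubes. Countably many such products cover $\Omega^k$.

Fix such a point. Then $D_k\not\equiv0$. For $s\notin Z_k$, put $r=\min\{1,\operatorname{dist}(s,Z_k)\}$. The function $|D_k|^{-\eta}$ is subharmonic in the open disc of radius $r$ about $s$. The mean value inequality gives $|D_k(s)|^{-\eta}\le Cr^{-2}w(s)^{A+3}$, which implies (3.3). ∎

**Proposition 3.3.** *For almost every $\mathbf y\in\Omega^{n+1}$ there is a matrix distribution $R_0$, with compact support in $[0,\infty)$, such that $G*R_0=\delta I_n$.*

*Proof.* Let $G_k(s)$ be the upper left $k\times(k+1)$ block of $\widehat G(s)$, and let $\sigma_j$ denote the $j$th largest singular value. We prove by induction that, for almost every $(y_1,\dots,y_{k+1})$,
$$\sigma_k(G_k(s))\ge cw(s)^{-A}\qquad(s\in\mathbb C). \tag{3.4}$$
The set where this holds for some $c,A$ is a countable union of relatively closed sets, so Fubini's theorem applies to it. Fix $(y_1,\dots,y_k)$ satisfying Lemma 3.2 and, if $k\ge2$, satisfying (3.4) for $k-1$.

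*Step 1: Choice of the new point.* For each $z\in Z_k$, choose a unit vector $a_z\in\mathbb C^k\subset\mathbb C^n$ with $a_z^\top S_k(z)=0$. Since $D_k$ is nonzero and of exponential type, $\sum_{z\in Z_k}w(z)^{-3}<\infty$. By Lemma 3.1, on each closed cube in $\Omega$ the function
$$y\longmapsto\sum_{z\in Z_k}w(z)^{-A-3}|a_z\cdot U(z,y)|^{-\eta}$$
is integrable for suitable $A,\eta$. Hence, for almost every $y_{k+1}$,
$$|a_z\cdot U(z,y_{k+1})|\ge cw(z)^{-A}\qquad\text{for all }z\in Z_k. \tag{3.5}$$

*Step 2: The estimate at the zeros.* Write $a\in\mathbb C^k$ as $ta_z+a'$, with $a'$ orthogonal to $a_z$ in the Hermitian sense. If $k=1$, then $a'=0$. If $k\ge2$, the first $k-1$ rows of $S_k$ form $G_{k-1}$, so $\sigma_{k-1}(S_k(z))\ge cw(z)^{-A}$. In both cases,
$$|a'|\le Cw(z)^A|a^\top S_k(z)|\le Cw(z)^A|a^\top G_k(z)|.$$
The last column of $G_k$ gives
$$|t|\,|a_z\cdot U(z,y_{k+1})|\le|a^\top G_k(z)|+Cw(z)^A|a'|.$$
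Together with (3.5), these inequalities prove (3.4) on $Z_k$.

*Step 3: The estimate elsewhere.* We have $\|G_k'(s)\|\le Cw(s)^A$. The bound from Step 2 therefore persists, with a smaller constant, on discs $|s-z|\le c_1w(z)^{-A_1}\le1$ about the zeros. Outside these discs, $\operatorname{dist}(s,Z_k)\ge cw(s)^{-A_1}$. There (3.3) gives
$$\sigma_k(G_k)\ge\sigma_k(S_k)\ge|D_k|\,\|S_k\|^{1-k}\ge cw^{-A}.$$
This completes the induction.

*Step 4: The Bézout identity.* Let $J_\alpha:\mathbb C^n\to\mathbb C^{n+1}$ insert a zero in position $\alpha$. By the Cauchy–Binet formula and (3.4) for $k=n$,
$$\sum_\alpha|\det(\widehat GJ_\alpha)|^2=\det(\widehat G\widehat G^*)\ge cw^{-A}.$$
Hörmander's theorem gives $b_\alpha\in\mathcal A$ with $\sum_\alpha b_\alpha\det(\widehat GJ_\alpha)=1$. The matrix $\widehat R_0=\sum_\alpha b_\alpha J_\alpha\operatorname{adj}(\widehat GJ_\alpha)$ has entries in $\mathcal A$ and satisfies $\widehat G\widehat R_0=I_n$. ∎

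## 4. The Last Wavefront

### 4.1 Switch-off Times and a Dimension Count

**Lemma 4.1.** *The pressure $p[\mathbf q]$ vanishes in $\Omega\times(T,\infty)$ if and only if each $q_\alpha$ vanishes on $(T-d_\alpha,\infty)$.*

*Proof.* Sufficiency is immediate. Conversely, suppose that the pressure vanishes. Applying the wave operator gives $\sum q_\alpha\delta_{y_\alpha}=0$ for $t>T$. Discard the zero components of $\mathbf q$, and put $t_\alpha=\max\operatorname{supp}q_\alpha\le T$.

If $t_\alpha+d_\alpha>T$ for some $\alpha$, then $t(x)=\max_\beta(t_\beta+|x-y_\beta|)$ exceeds $T$ on a nonempty open subset of $\Omega$. For $\alpha\ne\beta$, each level set of $|x-y_\alpha|-|x-y_\beta|$ has measure zero. We may therefore choose $x_0$ in this open set, different from the source points, at which a single index $\beta$ attains the maximum. Near $(x_0,t(x_0))$ the pressure equals its $\beta$th term. That term does not vanish in any neighborhood of the point, because $t_\beta\in\operatorname{supp}q_\beta$. This is a contradiction. ∎

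**Proposition 4.2.** *Rest-to-rest tracking in time $T$ implies (2.5).*

*Proof.* Put $T_\alpha=(T-d_\alpha)_+$. By Lemma 4.1, every pulse $\mathbf f$ supported in $[0,T]$ equals $G*\mathbf q$ on $\mathbb R$ for some $\mathbf q\in\prod_\alpha L^2(0,T_\alpha)$. These pulses form a Fréchet space. The map from $\mathbf f$ to the solution of least norm is linear and has closed graph. Hence this solution satisfies $\|\mathbf q\|_{L^2}\le C\|\mathbf f\|_{C^k}$ for some fixed $k$.

*Step 1: A polynomial lower bound.* Let $V_W$ be the space of $\mathbb C^n$-valued trigonometric polynomials of period $T$ and degree at most $W$. Its dimension is $n(2W+1)$. For $\mathbf v\in V_W$ with $\|\mathbf v\|_{L^2(0,T)}=1$, set
$$v_\alpha(t)=\int g_{y_\alpha}(u)\cdot\mathbf v(t+u)\,du.$$
These are scalar trigonometric polynomials of degree at most $W$, uniformly bounded in $L^2(0,T)$. Moreover,
$$\int_0^T\mathbf f\cdot\mathbf v\,dt=\sum_\alpha\int_0^{T_\alpha}q_\alpha v_\alpha\,dt.$$

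Take $\mathbf f=\chi_W\overline{\mathbf v}$, where $0\le\chi_W\le1$ is a standard cutoff supported in $[0,T]$ and equal to one on $[W^{-2},T-W^{-2}]$. Since $\|\mathbf v\|_\infty^2\le CW$, the left side is at least $1/2$ for large $W$. Also $\|\mathbf f\|_{C^k}\le CW^{2k+1}$. Thus
$$\sum_\alpha\|v_\alpha\|_{L^2(0,T_\alpha)}\ge cW^{-2k-1}. \tag{4.1}$$

*Step 2: Counting conditions.* Suppose that $\sum T_\alpha<nT$. Choose $\epsilon>0$ with $(1+\epsilon)\sum_\alpha(T_\alpha+2\epsilon)<nT$. Let $I_\alpha=(-\epsilon,T_\alpha+\epsilon)$, and take $\zeta_\alpha\in C_c^\infty(I_\alpha)$ equal to one on $[0,T_\alpha]$.

Expand $\zeta_\alpha v_\alpha$ in a Fourier series on $I_\alpha$. Require all coefficients with angular frequency $|\xi|\le(1+\epsilon)2\pi W/T$ to vanish. This imposes at most
$$N+2W(1+\epsilon)\sum_\alpha|I_\alpha|/T$$
linear conditions on $\mathbf v$. For large $W$ this is less than $\dim V_W$, so some normalized $\mathbf v$ satisfies them all.

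Each remaining frequency $\xi$ lies at distance at least $\epsilon|\xi|/(1+\epsilon)$ from every frequency of $v_\alpha$. The Fourier transform of $\zeta_\alpha$ decreases rapidly, so the coefficient at $\xi$ is at most $C_MW^{1/2}|\xi|^{-M}$ for every $M$. By Parseval's identity, $\|v_\alpha\|_{L^2(0,T_\alpha)}$ decreases faster than every power of $W$. This contradicts (4.1). ∎

### 4.2 Inversion Backward in Time

**Lemma 4.3.** *Let $\partial\Omega$ be $C^\infty$. Almost every $y\in\Omega$ has a unique farthest point $x^*(y)\in\partial\Omega$ and satisfies, for small $u\ge0$,*
$$g_y(d(y)-u)=u^2\gamma_y(u),\qquad \gamma_y(0)=-c_y\,\partial_\nu\Psi(x^*(y)),$$
*where $c_y>0$ and $\gamma_y$ is smooth up to $u=0$.*

*Proof.* The function $d$ is Lipschitz, hence differentiable almost everywhere. If $x^*$ is farthest from $y$, then $d-|\cdot-x^*|$ has a minimum at $y$. At a point of differentiability this forces $x^*=y-d(y)\nabla d(y)$, which gives uniqueness. For almost every $y$, all critical points of $|x-y|^2$ on $\partial\Omega$ are nondegenerate [11, Theorem 6.6].

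Fix $y$ with both properties, and write $d=d(y)$. For small $u$, the sphere of radius $d-u$ about $y$ meets $\overline\Omega$ only near $x^*$. There $\Omega=\{y+r\theta:r<\varrho(\theta)\}$, where $\varrho$ is smooth and has a nondegenerate maximum equal to $d$. The Morse lemma gives coordinates $\xi\in\mathbb R^2$ with $\varrho=d-|\xi|^2$ and $d\theta=J(\xi)\,d\xi$, $J>0$.

Since $\Psi$ is smooth on $\overline\Omega$ and vanishes on $\partial\Omega$, we can write $\Psi=(\varrho-r)\Phi(r,\xi)$ there, with $\Phi$ smooth and $\Phi(d,0)=-\partial_\nu\Psi(x^*)$. Substituting $\xi=\sqrt u\,\zeta$ in (2.1) gives
$$g_y(d-u)=u^2\,\frac{d-u}{4\pi}\int_{|\zeta|<1}(1-|\zeta|^2)\,\Phi(d-u,\sqrt u\,\zeta)\,J(\sqrt u\,\zeta)\,d\zeta.$$
The integral is a smooth even function of $\sqrt u$, hence a smooth function of $u\ge0$. Its value at zero gives $c_y=J(0)\,d/8$. ∎

Distributions whose supports are bounded above form a commutative, associative convolution algebra, denoted by $\mathcal D'_-$.

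**Proposition 4.4.** *Under Assumption 1, for almost every $(y_1,\dots,y_n)$ the square matrix*
$$G^\flat(t)=\bigl(g_{y_1}(t+d_1),\dots,g_{y_n}(t+d_n)\bigr)$$
*has a convolution inverse $V$ supported in $(-\infty,0]$.*

*Proof.* For $a\in\mathbb R^n\setminus\{0\}$, the zero set of $a\cdot\partial_\nu\Psi$ has zero area. The union of the normal lines through it therefore has zero volume. Since $y$ lies on the normal line through $x^*(y)$, we have $a\cdot\partial_\nu\Psi(x^*(y))\ne0$ for almost every $y$. Choose the points successively, each time taking $a$ orthogonal to the vectors already obtained. By Fubini's theorem, the matrix $\Gamma_0=(\gamma_{y_1}(0),\dots,\gamma_{y_n}(0))$ is invertible almost everywhere.

By Lemma 4.3, for some $\epsilon>0$,
$$\partial_t^3G^\flat=-2\Gamma_0\delta+b+e.$$
Here $b$ is bounded and supported in $[-\epsilon,0]$, and $e$ is a distribution with compact support in $(-\infty,-\epsilon]$. The Volterra series gives an inverse $V_0$ of $-2\Gamma_0\delta+b$, supported in $(-\infty,0]$. Then
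$$V=\partial_t^3\sum_{j\ge0}(-V_0*e)^{*j}*V_0$$
is the required inverse. The sum is locally finite, because its $j$th term is supported in $(-\infty,-j\epsilon]$. ∎

## 5. Transmission Zeros and Tracking Cost

### 5.1 The Cost of a Zero

**Lemma 5.1.** *Suppose that $a^\top\widehat G(z)=0$ for some $z\in\mathbb C$ and $a\ne0$. Let $\mathbf f$ be a pulse with $a\cdot\widehat{\mathbf f}(z)\ne0$. There is $c>0$ such that, for all large $T$, every source tracking $\mathbf f$ on $[0,T]$ satisfies*
$$\|\mathbf q\|_{L^2(T-d_\Omega,T)}\ge ce^{T\Re z}. \tag{5.1}$$
*In particular, for large $T$ we have $\kappa(T)\ge ce^{T\Re z}$, and $\kappa(T)\ge c\sqrt T$ if $\Re z=0$.*

*Proof.* Let $T$ lie beyond the support of $\mathbf f$, and put $\mathbf p_T=G*(\mathbf 1_{[0,T]}\mathbf q)$. This function equals $\mathbf f$ on $[0,T]$, vanishes after $T+d_\Omega$, and satisfies $a\cdot\widehat{\mathbf p_T}(z)=0$. Hence
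$$|a\cdot\widehat{\mathbf f}(z)|=\Bigl|\int_T^{T+d_\Omega}e^{-zt}\,a\cdot\mathbf p_T(t)\,dt\Bigr|\le Ce^{-T\Re z}\|\mathbf q\|_{L^2(T-d_\Omega,T)}.$$
The inequality uses that $G$ is bounded and supported in $[0,d_\Omega]$. This proves (5.1). If $\Re z=0$, apply (5.1) at the horizons $T,\ T-d_\Omega,\ T-2d_\Omega,\dots$ and add the squares. ∎

### 5.2 Counting the Zeros in the Ball

We use the notation of Theorem 2.3 and put $s=-i\omega$, so that $\Re s=\Im\omega$. Let $h_\ell=j_\ell+iy_\ell$ be the spherical Hankel function of the first kind. By the addition theorem, the single-layer potential of $Y_k$ on the unit sphere, evaluated at $r\theta$ with $r<1$, is $i\omega j_\ell(\omega r)h_\ell(\omega)Y_k(\theta)$. Since $\partial_\nu\psi_k=Y_k$, equation (2.3) gives
$$\widehat G(-i\omega)=C_{\mathbf y}\operatorname{diag}\Bigl(\frac{1-F_{r_\alpha}(\omega)}{\omega_{m_0}^2-\omega^2}\Bigr),\qquad F_r(\omega)=\frac{i\omega j_\ell(\omega r)h_\ell(\omega)}{\phi_{m_0}(r)}. \tag{5.2}$$
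We count the zeros by Nyquist's method.

**Proposition 5.2.** *Let $0<r<1$ and $\phi_{m_0}(r)\ne0$. The entire function $(1-F_r)/(\omega_{m_0}^2-\omega^2)$ has a real zero if and only if $\rho_m(r)=1$ for some $m\ne m_0$. If $\rho_0(r)\ne1$, the number of its zeros in $\Im\omega>0$, counted with multiplicity, is*
$$\mathbf 1_{\rho_0(r)>1}+2\,\#\{m\ge1:\rho_m(r)>1\}. \tag{5.3}$$

*Proof.* The function $F=F_r$ is entire and is $O(|\omega|^{-1})$ at infinity in the closed upper half-plane. On the real axis, $F(-\omega)=\overline{F(\omega)}$ and
$$\Im F(\omega)=\omega j_\ell(\omega r)j_\ell(\omega)/\phi_{m_0}(r).$$
If $\omega\neq0$ and $j_\ell(\omega r)=0$, then $F(\omega)=0$. Thus, on the real axis, $F$ can take nonzero real values only at $0$ and at $\pm\omega_m$. The expansions at zero and the Wronskian $j_\ell y_\ell'-j_\ell'y_\ell=\omega^{-2}$ give
$$F(0)=\rho_0(r),\qquad F(\pm\omega_m)=\rho_m(r),\qquad \Im\frac{F'}F=\frac1{\omega^2|h_\ell(\omega)|^2}>0, \tag{5.4}$$
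where the last identity holds for real $\omega\ne0$ with $F(\omega)\ne0$. In particular, the nonzero real roots of $F=1$ are simple. Those at $\pm\omega_{m_0}$ cancel the denominator. This proves the first assertion.

Let $\mu>1$ be different from all $\rho_m(r)$. By the argument principle, the number of roots of $F=\mu$ in the upper half-plane is the winding number of $F(\mathbb R)$ about $\mu$. By (5.4), every crossing of the ray $(\mu,\infty)$ is counterclockwise. The winding number is therefore
$$\mathbf 1_{\rho_0(r)>\mu}+2\,\#\{m\ge1:\rho_m(r)>\mu\}.$$
Since $\rho_m(r)\to0$, this equals (5.3) when $\mu$ is close to one.

Now let $\mu\downarrow1$. The roots in the closed upper half-plane stay in a bounded set. Since $\rho_0(r)\ne1$, each real root of $F=1$ is nonzero and simple. It moves with velocity $d\omega/d\mu=1/F'$, whose imaginary part is negative by (5.4). These roots therefore lie in the lower half-plane for $\mu$ slightly larger than one. Hurwitz's theorem now gives the count at $\mu=1$. ∎

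## 6. Construction of the Sources and Proof of the Main Results

### 6.1 Proof of Theorem 2.1

*Step 1: Regularity of the impulse response.* Each $\psi_k$ lies in $H^2(\Omega)\cap H_0^1(\Omega)$, and extension by zero is bounded on $H^{1/4}$. Applying this to the gradient gives $\Psi\in H^{5/4}(\mathbb R^3)$.

For $t\in\mathbb R$, put $v(t,y)=\frac t{4\pi}\int_{\mathbb S^2}\Psi(y+t\theta)\,d\theta$. By Kirchhoff's formula, $v(t,\cdot)$ is obtained from $\Psi$ by the Fourier multiplier $\sin(t|\xi|)/|\xi|$. Let $\chi\in C_c^\infty(\mathbb R)$ equal one on $[-d_\Omega,d_\Omega]$. The $H^{9/4}(\mathbb R_t)$ norm of $\chi(t)\sin(t|\xi|)/|\xi|$ is at most $C(1+|\xi|)^{5/4}$. Plancherel's theorem yields
$$\int_{\mathbb R^3}\|\chi v(\cdot,y)\|^2_{H^{9/4}(\mathbb R)}\,dy\le C\|\Psi\|_{H^{5/4}}^2.$$
For $y\in\Omega$ we have $\chi v=v$. Thus $v(\cdot,y)\in H^{9/4}(\mathbb R)$ for almost every $y\in\Omega$.

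Since $v(0,y)=0$ and $\partial_tv(0,y)=\Psi(y)$, we have $\ddot g_y=\Psi(y)\delta+\mathbf 1_{t>0}\partial_t^2v$. Multiplication by $\mathbf 1_{t>0}$ is bounded on $H^{1/4}(\mathbb R)$. Consequently, for almost every placement,
$$\ddot G=C_{\mathbf y}\delta-B,\qquad B\in H^{1/4}(\mathbb R),\qquad\operatorname{supp}B\subset[0,d_\Omega].$$
Pairing $B$ with $\chi e^{-i\omega t}$, whose $H^{-1/4}$ norm is at most $C(1+|\omega|)^{-1/4}$, gives
$$|\widehat B(i\omega)|\le C(1+|\omega|)^{-1/4}\qquad(\omega\in\mathbb R). \tag{6.1}$$

*Step 2: The terminated series.* Let $N=n+1$. The $\psi_k$ are analytic and independent, so $C_{\mathbf y}$ has rank $n$ almost everywhere, as observed in [13]. Fix a placement for which this holds together with Step 1 and Proposition 3.3. Choose $L$ with $C_{\mathbf y}L=I_n$, and put $K=BL$. Then $\ddot GL=\delta I_n-K$. Define
$$\mu_2=L\sum_{j=1}^{m-1}K^{*j},\qquad \mu_0=R_0*K^{*m}.$$
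Both kernels have compact support in $[0,\infty)$, and $\mu_2\in L^1$. By (6.1), $|\widehat{\mu_0}(i\omega)|\le C(1+|\omega|)^{A-m/4}$, with $A$ independent of $m$. Fix $m>4(A+1)$. Then $\mu_0$ is continuous, hence integrable.

For the source (2.4), the sum telescopes:
$$G*\mathbf q=(\delta I_n-K)*\sum_{j=0}^{m-1}K^{*j}*\mathbf f+K^{*m}*\mathbf f=\mathbf f.$$
Causality and Young's inequality bound $\kappa(T)$ independently of $T$. This proves (i).

*Step 3: Fewer sources.* If $N<n$, then $\widehat G(z)$ has a left null vector for every $z$. If $N=n$, the function $\det\widehat G$ is of exponential type, is real on the real axis, and tends to zero along the imaginary axis. If it had no zero, Hadamard's theorem would make it equal to $ce^{bs}$ with $c\ne0$ and $b$ real, contradicting this decay.

In both cases Lemma 5.1 applies for some $z$. By (5.1), a source tracking the corresponding pulse on $[0,\infty)$ cannot have compact support. This proves (ii). ∎

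### 6.2 Proof of Theorem 2.2

*Step 1: Necessary conditions.* Inequality (2.5) is Proposition 4.2. Suppose that $a\cdot\partial_\nu\Psi\equiv0$ with $a\ne0$. By (2.3) and Lemma 4.1, every pulse supported in $[0,T]$ would satisfy
$$a\cdot(\ddot{\mathbf f}+\Lambda\mathbf f)=a\cdot C_{\mathbf y}\mathbf q=0\qquad\text{for }t>T-\min_\alpha d_\alpha.$$
This is false for a suitable pulse supported near $T$, so (i) follows.

If $N=n+1$, each term of (2.5) is smaller than $T$. All $n+1$ terms must therefore be positive, and (2.5) becomes $T\ge T_*$.

*Step 2: Sources with zero modal output.* Fix a placement satisfying Propositions 3.3 and 4.4. Let $\mathbf m=(m_1,\dots,m_{n+1})^\top$ be the vector of signed maximal minors of $G$, computed with convolution products. We choose the signs so that
$$G*\mathbf m=0,\qquad m_{n+1}=\det(g_{y_1},\dots,g_{y_n}).$$
The entries of $\mathbf m$ are continuous, with compact support in $[0,\infty)$.

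Put $T'=d_1+\dots+d_n$. Then $m_{n+1}=\delta_{T'}*\det G^\flat$ is supported in $[0,T']$. It has the inverse $E=\delta_{-T'}*\det V$ in $\mathcal D'_-$.

*Step 3: Shortening the last component.* Let $T\ge T_*$, and let $\mathbf f$ be a pulse supported in $[0,T]$. The source $\mathbf q^0=R_0*\mathbf f$ is smooth, has compact support in $[0,\infty)$, and tracks $\mathbf f$. The function $h=E*q^0_{n+1}$ is smooth, and its support is bounded above.

If $T>T_*$, take a smooth function $\chi$ equal to zero for $t\le0$ and to one for $t\ge T-T_*$. If $T=T_*$, take $\chi=\mathbf 1_{t\ge0}$. Set
$$\mathbf q=\mathbf q^0-\mathbf m*(\chi h).$$
This source is continuous and has compact support in $[0,\infty)$. It is smooth if $T>T_*$. Since $G*\mathbf m=0$, we have $G*\mathbf q=\mathbf f$. Since $m_{n+1}*h=q^0_{n+1}$, its last component is
$$q_{n+1}=m_{n+1}*\bigl((1-\chi)h\bigr).$$
This vanishes for $t>T'+T-T_*=T-d_{n+1}$.

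*Step 4: The other components.* The identity $G*\mathbf q=\mathbf f$ can be written as
$$G^\flat*\bigl(q_\alpha(\cdot-d_\alpha)\bigr)_{\alpha\le n}=\mathbf f-g_{y_{n+1}}*q_{n+1}.$$
By Step 3, the right side vanishes for $t>T$. Convolution with $V$ preserves this property, because $V$ is supported in $(-\infty,0]$. Hence $q_\alpha$ vanishes for $t>T-d_\alpha$, for every $\alpha\le n$. Lemma 4.1 gives $p[\mathbf q]=0$ in $\Omega\times(T,\infty)$. ∎

### 6.3 Proof of Theorem 2.3

*Step 1: Bounded cost.* Suppose that all the inequalities in (i) hold. By (5.2) and Proposition 5.2, $\widehat G(s)$ is invertible for $\Re s\ge0$. Moreover, $s^2\widehat G(s)\to C_{\mathbf y}$ uniformly at infinity in this half-plane. Thus $(1+s)^{-2}\widehat G(s)^{-1}$ is bounded and holomorphic there, and it defines a bounded causal operator on $L^2(0,\infty)$. Applied to $\mathbf 1_{[0,T]}(1+\partial_t)^2\mathbf f$, this operator gives a source tracking $\mathbf f$ on $[0,T]$, with norm at most $C\|\mathbf f\|_{H^2(0,T)}$.

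*Step 2: Unbounded cost.* If $\rho_m(r_\alpha)=1$ for some $\alpha$ and some $m\ne m_0$, then $\det\widehat G$ has a zero on the imaginary axis. Under the hypotheses of (ii), it has a zero with positive real part, by (5.3). One of these cases occurs whenever an inequality in (i) fails. Lemma 5.1 completes the proof of (i) and (ii).

*Step 3: Radial modes.* For $\ell=0$ we have $\phi_0=1$ and $\phi_m(r)=(-1)^m\sin(m\pi r)/(m\pi r)$. For $0<r<1$ and $m\ge2$, the inequality $|\sin m\pi r|<m\sin\pi r$ gives
$$\phi_1(r)<\phi_m(r)<\phi_0(r),\qquad\phi_1(r)<0.$$
If $m_0=1$, all the inequalities in (i) therefore hold.

Let $m_0\ge2$ and $r=|y|>0$. If $\phi_{m_0}(r)>0$, then $\rho_0(r)>1$. If $\phi_{m_0}(r)<0$, then $\rho_1(r)>1$ and $\rho_0(r)<0$. In both cases (ii) applies. If $\phi_{m_0}(r)=0$, equation (2.3) forces $\mathbf p=0$ for $t<1-r$, so $\kappa(T)=\infty$.

Finally, for $y=0$, equation (2.3) shows that $\widehat G(s)$ is a constant multiple of
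$$\frac{(-1)^{m_0}-e^{-s}}{s^2+m_0^2\pi^2}.$$
This vanishes at $s=i(m_0+2)\pi$, and Lemma 5.1 gives $\kappa(T)\ge c\sqrt T$ for large $T$. ∎

## References

[1] V. Adolfsson and L. Escauriaza, *$C^{1,\alpha}$ domains and unique continuation at the boundary*, Comm. Pure Appl. Math. 50 (1997).

[2] K. Ammari and M. Sini, *Controllability of acoustic waves by point sources: reachable states and stable reconstruction*, arXiv:2611.20059.

[3] K. Ammari and M. Sini, *Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors*, arXiv:2611.33568.

[4] C. A. Berenstein and A. Yger, *Le problème de la déconvolution*, J. Funct. Anal. 54 (1983).

[5] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Izv. Akad. Nauk SSSR Ser. Mat. 37 (1973).

[6] S. D. Casey and D. F. Walnut, *Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms*, SIAM Rev. 36 (1994).

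[7] S. Fueyo and Y. Chitour, *A corona theorem for an algebra of Radon measures with an application to exact controllability for linear controlled delayed difference equations*, C. R. Math. 362 (2024), 851–861.

[8] L. Hörmander, *Generators for some rings of analytic functions*, Bull. Amer. Math. Soc. 73 (1967), 943–949.

[9] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math. 117 (1967).

[10] L. Li and M. Sini, *Uniform space and time behavior for acoustic resonators*, arXiv:2410.09630.

[11] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[12] M. Miyoshi and Y. Kaneda, *Inverse filtering of room acoustics*, IEEE Trans. Acoust. Speech Signal Process. 36 (1988).

[13] A. Mukherjee and M. Sini, *Resonant microstructures as Dirac-type sources for acoustic wave control*, arXiv:2605.25978.

[14] A. Mukherjee and M. Sini, *Finite spectral-band optimal control of acoustic waves via subwavelength point-like resonant actuators*, arXiv:2606.24788.

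[15] B. Sharif and Y. Bresler, *Generic feasibility of perfect reconstruction with short FIR filters in multi-channel systems*, arXiv:1103.0875.

[16] Y. Yamamoto and J. C. Willems, *Behavioral controllability and coprimeness for a class of infinite-dimensional systems*, Proc. IEEE Conference on Decision and Control, 2008.

[17] S. Zamorano and E. Zuazua, *Tracking controllability for finite-dimensional linear systems*, arXiv:2407.18641.
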